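# Exploration by a Single Stationary Policy: The Exact Price and the Optimality of Rényi Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-free agent often collects its dataset with one stationary policy, chosen by maximizing an entropy. The entropy stands in for the real cost, the number of steps until the trajectory has covered the environment. We determine how well a stationary policy can do on the real cost, and how well an efficient algorithm can choose one. Consider a communicating environment with $S$ states and $A$ actions. The maximizer of the state-action Rényi entropy, in the limit of order zero, is within a factor $SA$ of the best history-dependent strategy on all data collection tasks at once. No order $\alpha\in(0,1]$ has a ratio bounded in terms of $S$ and $A$. Applying the order-zero objective to the spectrum of the transition flow gives one policy that tours every set of states within a factor $S-1$ of optimal, and this constant is exact. For prescribed numbers of samples per state-action pair, the price of stationarity is $\Theta(S+\log A)$. Finally, even against the best *stationary* policy, a ratio $S^{1-\epsilon}$ is NP-hard to achieve with three actions. With a bounded number of actions, order-zero Rényi entropy maximization is therefore an essentially optimal approximation algorithm.

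## 1 Introduction

Many reinforcement learning (RL) methods separate the collection of data from its use. An exploratory policy is trained without rewards, frozen, and run to produce a dataset for later planning. Guarantees for off-policy methods often take the cover time of such a policy as a parameter (Even-Dar and Mansour 2003). This leads to a basic question: *how well can one fixed policy explore, and which objective should select it?*

Zhang, Cai, Huang and Li (2021) proposed the Rényi entropy of the state-action distribution. Their starting point is the size of a dataset that contains every state-action pair. They treat the transitions as independent draws, which turns this size into a coupon collector integral $G$. They then use Rényi entropy as a tractable surrogate for $G$, and suggest from a numerical search that small orders always beat Shannon entropy. Their theorem concerns a mixture of $H$ time-dependent policies. It leaves open how the single stationary policy that they train performs along its own trajectory, and whether another tractable objective would be better.

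For undirected graphs, the first question has classical answers. The simple random walk covers a graph with $S$ vertices and $m$ edges in $O(mS)$ steps (Aleliunas et al. 1979). Reweighting the edges gives hitting and cover times $O(S^2)$ (Ikeda, Kubo, and Yamashita 2009; David and Feige 2018). These results rely on reversibility, which a controlled process need not have.

For general environments, entropy and log-barrier objectives have been analyzed through the distribution they induce (Hazan et al. 2019; Jin et al. 2020; Li et al. 2023). Boone (2025, Lemma A.4) gives a stationary policy with all frequencies at least $1/(SAD)$, where $D$ is the diameter. Al-Marjani, Tirinzoni, and Kaufmann (2023) meet sampling requirements with a changing sequence of policies. Mutti, De Santi, and Restelli (2022) show that Markov policies can be suboptimal on a single trajectory. Exact optimization of coverage is NP-hard (Nawaz and Ornik 2022), and PSPACE-complete for time-dependent biased walks (Haslegrave, Sauerwald, and Sylvester 2020). The approximation algorithms of Rohwedder and Zenklusen (2026) for submodular objectives use history-dependent policies. We know of no earlier tight bound on the loss from stationarity in this problem, or on the approximability of the best stationary explorer.

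The results are as follows. Throughout, the dynamics are given and we count the samples needed by the resulting policy.

- (Section 3) The order-zero Rényi policy can reproduce the data of any strategy with slowdown $SA$. Its cover time is $O(SAD\log SA)$, which is optimal for stationary policies in the worst case. We find the tight ratio for every order below one, and refute the suggested comparison with Shannon entropy.
- (Section 4) A spectral version of the objective tours every set of states within the exact factor $S-1$. It also yields the tight factor $\Theta(S+\log A)$ for state-action quotas, in polynomial time.
- (Section 5) The cover time of the best stationary policy is NP-hard to approximate within $S^{1-\epsilon}$. In particular, it is NP-hard to tell a Hamiltonian digraph from one on which every random walk needs $S^{2-\epsilon}$ steps.

## 2 Preliminary

A controlled Markov process (CMP) has a state space $\mathcal S$ of size $S$, at most $A$ actions at each state, and dynamics $\mathbb P$. We write $e=(s,a)$ for a state-action pair and $n\le SA$ for the number of pairs. We assume that the CMP is communicating. Its diameter $D$ is the maximum, over states $u,v$, of the least expected time to reach $v$ from $u$. In computational statements $\mathbb P$ is rational.

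The feasible state-action distributions form the polytope
$$\mathcal K=\Big\{d\in\Delta^n:\ d(s):=\sum_a d(s,a)=\sum_e d(e)\,\mathbb P(s|e)\ \text{ for all } s\Big\}.$$
The *policy of* $d$ is $\pi(a|s)=d(s,a)/d(s)$. If the transitions used by $d$ connect all states, this policy is irreducible and has stationary distribution $d$. The discounted setting is a special case. Replace $\mathbb P$ by $\gamma\mathbb P+(1-\gamma)\mu$ and keep the reachable states; then $\mathcal K$ is the set of discounted distributions $d^\pi_\mu$.

A *tour* from $s_0$ is a randomized history-dependent strategy together with a stopping time at which it is back at $s_0$. Its *length* $T\in(0,\infty)$ is its expected duration. Let $\theta(e)$ be the expected number of times it executes $e$. Arrivals and departures balance at each state, so
$$\theta/T\in\mathcal K.\tag{1}$$

Fix $s_0$. For nonzero quotas $b\in\mathbb N^n$, let $C^*(b)$ be the infimum of the lengths of tours that execute each $e$ at least $b(e)$ times. Let $C^\pi(b)$ be the expected time that a stationary policy $\pi$ takes to meet the quotas and return to $s_0$. Define $C^*(U)$ and $C^\pi(U)$ in the same way for visiting a set of states $U$. For $b\equiv1$ we write $C^*$ and $C^\pi$, and call $C^\pi$ the *cover time*.

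Let $G_b(d)$ be the expected number of independent draws from $d$ needed to meet the quotas. Drawing at the times of a rate-one Poisson process gives
$$G_b(d)=\mathbb E\max_{e:\,b(e)>0}\Gamma_e/d(e),\tag{2}$$
where the $\Gamma_e$ are independent sums of $b(e)$ standard exponentials. For $b\equiv1$ this is the function $G$ of Zhang et al.

For an irreducible chain with stationary distribution $d$, the commute time $\kappa(u,v)$ is the expected time to go from $u$ to $v$ and back. It is a metric. We use three standard facts, none of which needs reversibility (Aldous and Fill 2002, Chapter 2).

- *Kac's formula.* The mean return time to $u$ is $1/d(u)$.
- *The escape identity.* For $u\ne v$, $\ d(u)\Pr_u(\text{hit } v\text{ before returning to }u)=1/\kappa(u,v)$.
- *Matthews' bound.* If each of $k$ targets has expected hitting time at most $t$ from every start, then all are hit within expected time $t(1+\ln k)$.

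## 3 The objective for a single exploratory policy

The Rényi entropy is $H_\alpha(d)=\frac1{1-\alpha}\ln\sum_e d(e)^\alpha$, and $H_1$ is the Shannon entropy. For $0<\alpha\le1$, let $d_\alpha$ maximize $H_\alpha$ over $\mathcal K$. Let $d_0$ maximize $\sum_e\ln d(e)$. These maximizers are unique and positive, and $d_\alpha\to d_0$ as $\alpha\downarrow0$ (Appendix B). We write $\pi_\alpha$ for the policy of $d_\alpha$.

**Why is $G$ not the real cost?** Take a path on $S$ states whose actions move to a neighbor, with $s_0$ at one end. Here $n=2(S-1)$. The uniform distribution is feasible and has $G=O(n\log n)$. Walking to the far end and back gives $C^*=n$. Yet every stationary policy needs at least $2(S-1)^2$ steps to make that round trip (Appendix A). Thus $G$ can underestimate the cost by a factor of almost $n$, and stationarity can cost a factor $S-1$.

**What does Rényi entropy guarantee on a trajectory?** We say that $\pi$ *replays* a tour if an observer of its trajectory can select, online, a subsequence of transitions that has exactly the law of the tour.

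**Theorem 3.1.** *Let $0\le\alpha<1$ and $\rho_\alpha=n(D+1)^{\alpha/(1-\alpha)}$. The policy $\pi_\alpha$ replays every tour of length $T$ within $\rho_\alpha T$ expected steps. In particular,*
$$C^{\pi_\alpha}(b)\le\rho_\alpha\,C^*(b)\quad\text{for all }b,\qquad\text{and}\qquad C^{\pi_\alpha}\le\rho_\alpha(2D+1)(2+\ln n).$$

The proof is in Appendix B. At order zero the ratio is $n$, whatever the dynamics. The tour may be an entire adaptive learning algorithm, chosen after $\pi_0$ has been fixed.

Replay was introduced for bandits by Li et al. (2011) and studied for RL by Mandel et al. (2016). With one state, some action has probability at most $1/n$, so the constant $n$ cannot be improved. On an undirected graph, $\pi_0$ is the simple random walk and the theorem recovers the $O(mS)$ bound.

**Why order zero?** The dependence on $\alpha$ in Theorem 3.1 is tight.

**Proposition 3.2.**

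*(a) For $D\ge n\ge4$ there is a two-state CMP with $C^*\le3D$ in which $C^{\pi_\alpha}\ge c_\alpha\rho_\alpha C^*$ for all $\alpha\in[0,1)$, and $C^{\pi_1}\ge(n-2)^{D/2}$. Here $c_\alpha>0$ depends only on $\alpha$.*

*(b) For $n\ge2$ and $D\ge1$ there is a two-state CMP with $C^*=(n-1)(D+1)$ in which every stationary policy has $C^\pi\ge C^*\ln n$.*

*(c) For every discount factor $\gamma\in(0,1]$ there are arbitrarily large two-action CMPs in which $G(d_\alpha)=\Omega(n/\log n)\,G(d_1)$ for all $\alpha\in[0,\frac12]$.*

The examples are in Appendix A. Part (c) refutes the suggestion of Zhang et al. (2021, Appendix B) that small orders always give a smaller $G$ than Shannon entropy. The valid comparison is in the worst case: by part (a), zero is the only order in $[0,1]$ whose ratio is bounded in terms of $n$.

## 4 Method

In this section we reduce the ratio from $SA$ to the best possible order. Assume $S\ge2$.

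**A spectral objective.** For states $u,v$, let $\chi_{uv}$ be the vector $\mathbf 1_u-\mathbf 1_v$ with coordinate $s_0$ deleted. Define
$$L(d)=\frac12\sum_{s,a,s'}d(s,a)\,\mathbb P(s'|s,a)\,\chi_{ss'}\chi_{ss'}^\top,\qquad R_d(u,v)=\chi_{uv}^\top L(d)^{-1}\chi_{uv}.$$
These are the grounded Laplacian and the effective resistance of the symmetrized transition flow. Let
$$d_{\rm tree}\in\arg\max_{d\in\mathcal K}\ \ln\det L(d),$$
and let $\pi_{\rm tree}$ be its policy. This is the order-zero objective, applied to the eigenvalues of $L(d)$ in place of the entries of $d$. By the matrix-tree theorem, the determinant is a weighted count of spanning trees. It therefore does not depend on $s_0$, and $\pi_{\rm tree}$ is irreducible.

**Theorem 4.1.** *For every start $s_0$ and every set of states $U$,*
$$C^{\pi_{\rm tree}}(U)\le(S-1)\,C^*(U).$$
*For each $S$ there is a CMP and a set $U$ for which no stationary policy has a smaller ratio.*

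The proof is in Appendix C. One policy serves all sets $U$, with no logarithmic factor and no dependence on the number of actions. In particular, all of its commute times are at most $2(S-1)D$.

**Sample collection.** Mixing with $d_{\rm tree}$ makes the independent-sample model valid, up to a constant factor and an additive term.

**Theorem 4.2.** *There is an absolute constant $c$ such that, for all quotas $b$ and all $d\in\mathcal K$, the policy $\pi$ of $(d+d_{\rm tree})/2$ satisfies*
$$C^\pi(b)\le c\,\big(G_b(d)+S\,C^*(b)\big).$$
*Algorithm 1 with $\epsilon=1$ runs in polynomial time and returns a policy with*
$$C^\pi(b)=O(S+\log A)\,C^*(b).$$
*Over CMPs with at most $S\ge2$ states and $A\ge2$ actions, the worst case of $\inf_\pi C^\pi/C^*$ is $\Theta(S+\log A)$.*

The proof is in Appendix D.

> **Algorithm 1: Computing a single exploratory policy**
>
> **Input:** dynamics $\mathbb P$, quotas $b$, accuracy $\epsilon\in(0,1]$.
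>
> 1. Let $d$ be the distribution of the uniform policy, and let $\lambda=\epsilon/((1+\epsilon)(S-1))$.
> 2. Form the intrinsic reward $r(s,a)=\frac12\sum_{s'}\mathbb P(s'|s,a)R_d(s,s')$.
> 3. Find a vertex $\theta$ of $\mathcal K$ that maximizes $\langle\theta,r\rangle$.
> 4. If $\langle\theta,r\rangle>(1+\epsilon)(S-1)$, set $d\leftarrow(d+\lambda\theta)/(1+\lambda)$ and go to line 2.
> 5. Find $d'\in\mathcal K$ that maximizes $\min_{e:\,b(e)>0}d'(e)/b(e)$.
> 6. Return the policy of $(d+d')/2$.

**Discussion.** Lines 1–4 are the classical iteration for optimal experimental design (Kiefer and Wolfowitz 1960; Wynn 1970). They attain Theorem 4.1 up to a factor $1+\epsilon$. With reward $1/d(e)$ and with $n$ in place of $S-1$, they do the same for Theorem 3.1 at order zero.

Design criteria have been optimized over state-action distributions before (Mutný, Janik, and Krause 2022), as have resistances over edge weights (Ghosh, Boyd, and Saberi 2008). Line 5 is the coverage program of Al-Marjani et al. (2023). The additional step here is that the optimality condition bounds the resistance length of every adaptive tour, and this length controls the stationary walk.

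## 5 Hardness

The lower bounds so far compare stationary policies with history-dependent ones. A better algorithm might still come close to the best stationary policy on each instance. The next theorem rules this out.

**Theorem 5.1.** *Fix $\epsilon>0$. The infima below are over stationary policies.*

*(a) For communicating CMPs with at most three actions, it is NP-hard to approximate $\inf_\pi C^\pi$ within $S^{1-\epsilon}$. Unless 3SAT on $v$ variables can be solved in time $2^{o(v)}$, no polynomial-time algorithm achieves the ratio $S/\log^{14}S$.*

*(b) For deterministic communicating CMPs, it is NP-hard to distinguish $\inf_\pi C^\pi(\mathcal S)=S$ from $\inf_\pi C^\pi(\mathcal S)\ge S^{2-\epsilon}$.*

*(c) For deterministic communicating CMPs, it is NP-hard to approximate $\inf_\pi C^\pi$ within $S^{1/2-\epsilon}$.*

*The same bounds hold for finding a policy with the stated ratio.*

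The proof is in Appendix E. It builds a long corridor that the agent must cross in both directions. A solution to the NP-hard instance separates the corridor into two lanes, so the state records the direction of travel. Without a solution, every stationary policy repeatedly loses this information and diffuses.

With three actions, $\pi_0$ has ratio at most $3S$. By part (a), no objective that can be optimized in polynomial time improves the exponent, unless P = NP. Part (b) gives the same conclusion for $\pi_{\rm tree}$, already on directed graphs.

## 6 Conclusion

We have determined the price of exploring with one stationary policy. It is $n$ for replaying arbitrary strategies, $\Theta(S+\log A)$ for meeting quotas, and $S-1$ for touring states. Explicit concave programs attain these ratios, and efficient algorithms cannot improve the exponent of $S$ even against stationary competitors.

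Two questions remain open. For covering all pairs under deterministic dynamics, our bounds on the approximation ratio are $S^{1/2-\epsilon}$ and $O(S+\log A)$, and they do not match. We also do not address how many samples are needed to learn these policies when the dynamics are unknown.

## References

- Al-Marjani, A.; Tirinzoni, A.; and Kaufmann, E. 2023. Active coverage for PAC reinforcement learning. *COLT*.
- Aldous, D.; and Fill, J. 2002. *Reversible Markov Chains and Random Walks on Graphs*. Monograph.
- Aleliunas, R.; Karp, R.; Lipton, R.; Lovász, L.; and Rackoff, C. 1979. Random walks, universal traversal sequences, and the complexity of maze problems. *FOCS*.
- Barlow, M.; Ding, J.; Nachmias, A.; and Peres, Y. 2011. The evolution of the cover time. *Combinatorics, Probability and Computing* 20.
- Björklund, A.; Husfeldt, T.; and Khanna, S. 2004. Approximating longest directed paths and cycles. *ICALP*.
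- Boone, V. 2025. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.
- David, R.; and Feige, U. 2018. Random walks with the minimum degree local rule have $O(n^2)$ cover time. *SIAM Journal on Computing* 47.
- Doyle, P.; and Steiner, J. 2011. Commuting time geometry of ergodic Markov chains. arXiv:1107.2612.
- Even-Dar, E.; and Mansour, Y. 2003. Learning rates for Q-learning. *JMLR* 5.
- Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10.
- Ghosh, A.; Boyd, S.; and Saberi, A. 2008. Minimizing effective resistance of a graph. *SIAM Review* 50.
- Haslegrave, J.; Sauerwald, T.; and Sylvester, J. 2020. Time dependent biased random walks. arXiv:2006.02475.
- Hazan, E.; Kakade, S.; Singh, K.; and Van Soest, A. 2019. Provably efficient maximum entropy exploration. *ICML*.
- Ikeda, S.; Kubo, I.; and Yamashita, M. 2009. The hitting and cover times of random walks on finite graphs using local degree information. *Theoretical Computer Science* 410.
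- Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. *ICML*.
- Kahn, J.; Kim, J. H.; Lovász, L.; and Vu, V. 2000. The cover time, the blanket time, and the Matthews bound. *FOCS*.
- Kiefer, J.; and Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.
- Li, G.; Yan, Y.; Chen, Y.; and Fan, J. 2023. Minimax-optimal reward-agnostic exploration in reinforcement learning. arXiv:2304.07278.
- Li, L.; Chu, W.; Langford, J.; and Wang, X. 2011. Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. *WSDM*.
- Mandel, T.; Liu, Y.-E.; Brunskill, E.; and Popović, Z. 2016. Offline evaluation of online reinforcement learning algorithms. *AAAI*.
- Mutný, M.; Janik, T.; and Krause, A. 2022. Active exploration via experiment design in Markov chains. arXiv:2206.14332.
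- Mutti, M.; De Santi, R.; and Restelli, M. 2022. The importance of non-Markovianity in maximum state entropy exploration. *ICML*.
- Nawaz, F.; and Ornik, M. 2022. Multi-agent multi-target path planning in Markov decision processes. arXiv:2205.15841.
- Rohwedder, L.; and Zenklusen, R. 2026. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.
- Wynn, H. 1970. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics* 41.
- Zhang, C.; Cai, Y.; Huang, L.; and Li, J. 2021. Exploration by maximizing Rényi entropy for reward-free RL framework. *AAAI*. arXiv:2006.06193.

## A The examples in Section 3

**The path.** A stationary policy that makes the round trip in finite expected time is an irreducible birth-death chain. It uses edge $i$ with the same frequency $c_i$ in each direction, where $\sum_i c_i=\frac12$. Its commute time between the ends is $\sum_i1/c_i$. By Cauchy–Schwarz, this is at least $2(S-1)^2$.

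**Proof of Proposition 3.2.** Put $\beta=1-\alpha$. Since $d_\alpha$ is positive, the derivative of the objective vanishes in every direction within $\mathcal K$. By (1), the time average of $d_\alpha(e)^{-\beta}$ is therefore the same along all tours. For $\alpha=1$ the same holds for $\ln(1/d_1(e))$. By uniqueness, symmetric pairs have equal frequencies.

*(a)* Let $k=n-2$. State $u=s_0$ has $k$ ordinary actions, which move to $w$ with probability $1/D$ and otherwise stay. It also has a special action, which always moves to $w$. State $w$ has one action, which returns to $u$ with probability $1/D$ and otherwise stays. Playing each action of $u$ once gives $C^*\le2k+D+1\le3D$.

Let the frequencies be $y/k$ for each ordinary action, $z$ for the special action, and $m=y+Dz$ at $w$. Then $y\le\frac12\le m$. Equating the averages along an ordinary tour and a special tour gives
$$z^{-\beta}=\frac{D+1}2\Big(\frac ky\Big)^{\beta}-\frac{D-1}2\,m^{-\beta}\ \ge\ \frac D2\big((2k)^\beta-2^\beta\big)\ \ge\ \frac D2(2^\beta-1)k^\beta .$$
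The mean time to execute the special action and return to $u$ is $1/z$. Hence
$$C^{\pi_\alpha}\ge k\,\big((2^\beta-1)D/2\big)^{1/\beta}\ge c_\alpha\rho_\alpha C^*.$$
For $\alpha=1$ the same comparison gives
$$\ln\frac1z=\frac{D+1}2\ln\frac ky-\frac{D-1}2\ln\frac1m\ge\frac D2\ln k .$$

*(b)* Keep $w$, and give $u$ exactly $k=n-1$ actions, all special. A round from $u$ to $u$ has mean length $D+1$, so $C^*=k(D+1)$. A stationary policy draws its actions at $u$ independently, with some probabilities $p_i$. By concavity of $p\mapsto\ln(1-e^{-pt})$, the product $\prod_i(1-e^{-p_it})$ is largest for uniform $p$. By (2), the expected number of rounds is then at least $k\sum_{i\le k}1/i\ge k\ln n$. Wald's identity finishes the proof.

*(c)* Let $k$ be large, $p=k^{-3}$ and $q=1/\ln k$. The first action at $u$ moves to $v$ with probability $p$. The second moves with probability $q$ to a uniformly random state among $w_1,\dots,w_k$. Otherwise the agent stays at $u$. Every other state has two actions, both leading to $u$. This CMP is also the $\gamma$-discounted version, started at $u$, of the one with parameters $p/\gamma$ and $q/\gamma$.

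Let $y,z$ be the frequencies of the two actions at $u$. The other pairs have frequencies $py/2$ and $qz/(2k)$. For $\alpha\le\frac12$, equating averages gives
$$\Big(\frac zy\Big)^\beta=\frac{(1+p)\big(1+(2k)^\beta q^\alpha\big)}{(1+q)\big(1+2^\beta p^\alpha\big)}\ge\frac{k^\beta q^\alpha}6 .$$
Thus $y\le36/(kq)$, and $G(d_\alpha)\ge1/(py)\ge kq/(36p)$.

For $\alpha=1$ we get
$$\ln\frac zy=\frac q{1+q}\ln\frac{2k}q-\frac p{1+p}\ln\frac2p=O(1).$$
So $y$ and $z$ are bounded away from zero, and $G(d_1)\le\sum_e1/d_1(e)=O(1/p+k^2/q)=O(1/p)$. Since $n=2k+4$, the claim follows. ∎

## B Proof of Theorem 3.1

We bound the cost of replay by a linear function of the tour, and then apply the optimality condition of the entropy.

**Lemma B.1.** *Let $d\in\mathcal K$ be positive. Its policy replays a tour with expected counts $\theta$ within $\sum_e\theta(e)/d(e)$ expected steps, and is then at the tour's starting state.*

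*Proof.* The observer simulates the tour. When the tour asks for action $a$ at state $s$, the observer waits until the policy executes $e=(s,a)$ and selects that transition. The selection is made before the outcome is seen, so the next state has law $\mathbb P(\cdot|e)$. After each selection, the real and simulated states agree.

Let $w(e)$ be the expected number of steps, starting at $s$, up to and including the next execution of $e$. Between two executions of $e$, the policy first gets back to $s$ and then performs such a wait. Kac's formula for the chain on pairs gives $w(e)\le1/d(e)$. The expected total time is $\sum_e\theta(e)w(e)$. ∎

*Proof of Theorem 3.1.* The uniform policy gives a positive point of $\mathcal K$. The functions $t^\alpha$ for $0<\alpha<1$, $\ln t$ and $-t\ln t$ are strictly concave and have infinite slope at zero. Hence each $d_\alpha$ is unique and positive.

Write $d=d_\alpha$ with $0\le\alpha<1$. First-order optimality and Jensen's inequality give
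$$\sum_e\theta(e)\,d(e)^{\alpha-1}\le\sum_ed(e)^\alpha\le n^{1-\alpha}\qquad\text{for all }\theta\in\mathcal K.\tag{3}$$
For a pair $e=(s,a)$, consider the tour from $s$ that plays $a$ and returns as fast as possible. It has length at most $D+1$. By (1) and (3),
$$1/d(e)\le n(D+1)^{1/(1-\alpha)}.\tag{4}$$
Combining (3) and (4), every $\theta\in\mathcal K$ satisfies
$$\sum_e\frac{\theta(e)}{d(e)}\le n^{1-\alpha}\max_ed(e)^{-\alpha}\le\rho_\alpha .$$
Lemma B.1 and (1) prove the replay bound. The bound on $C^{\pi_\alpha}(b)$ follows, since a trajectory meets the quotas whenever a subsequence does.

From any state, a tour of length at most $2D+1$ executes any given pair. So $\pi_\alpha$ executes that pair within $\rho_\alpha(2D+1)$ expected steps from any start. Matthews' bound, followed by a return to $s_0$, gives the bound on $C^{\pi_\alpha}$. ∎

By (4), the $d_\alpha$ with $\alpha\le\frac12$ lie in a compact set of positive vectors. On that set, $\sum_e(d(e)^\alpha-1)/\alpha$ converges uniformly to $\sum_e\ln d(e)$. Therefore $d_\alpha\to d_0$.

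## C Proof of Theorem 4.1

Lemma C.1 is the Kiefer–Wolfowitz condition, and Lemma C.2 is the known comparison of a chain with its symmetrization (Doyle and Steiner 2011). We include their short proofs. Together they turn any tour into a closed walk that is short in the commute metric.

**Lemma C.1.** *Let $M$ be a linear map sending $\mathcal K$ to positive semidefinite $r\times r$ matrices, not all singular. A maximizer $d$ of $\ln\det M$ satisfies $\operatorname{tr}(M(d)^{-1}M(\theta))\le r$ for all $\theta\in\mathcal K$. For $M=L$ or $M(d)=\operatorname{diag}(d)$, a point satisfying the bound $(1+\epsilon)r$ can be found in time polynomial in the input size and $1/\epsilon$.*

*Proof.* Suppose the trace exceeds $(1+\epsilon)r$, where $0<\epsilon\le1$. Put $\lambda=\epsilon/((1+\epsilon)r)$. Let $\nu_i\ge0$ be the eigenvalues of $M(d)^{-1}M(\theta)$. Replacing $d$ by $(d+\lambda\theta)/(1+\lambda)$ increases $\ln\det M$ by
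$$\sum_i\ln(1+\lambda\nu_i)-r\ln(1+\lambda)\ \ge\ \ln\Big(1+\lambda\sum_i\nu_i\Big)-r\lambda\ \ge\ \ln(1+\epsilon)-\frac\epsilon{1+\epsilon}\ \ge\ \frac{\epsilon^2}8 .$$
This proves the first claim.

For the two stated maps, the diagonal entries are at most one, so $\ln\det M\le0$. At the uniform policy, the determinant is a positive rational of polynomial bit size. The iteration therefore stops after polynomially many steps. Each step solves a linear program and mixes in a vertex of $\mathcal K$ with a fixed rational weight, so the bit sizes stay polynomial. ∎

**Lemma C.2.** *If the policy of $d\in\mathcal K$ is irreducible, then $\kappa(u,v)\le R_d(u,v)$.*

*Proof.* Let $u\ne v$, let $Q$ be the transition matrix on states, and let $h(s)=\Pr_s(\text{hit }u\text{ before }v)$. Stationarity gives
$$\frac12\sum_{s,s'}d(s)Q(s,s')\big(h(s)-h(s')\big)^2=\sum_sd(s)h(s)\big(h(s)-Qh(s)\big).$$
Only $s=u$ contributes on the right. By the escape identity, its contribution is $1/\kappa(u,v)$. The left side is $\bar h^\top L(d)\bar h$, where $\bar h=h-h(s_0)$. By Cauchy–Schwarz,
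$$1=(\chi_{uv}^\top\bar h)^2\le R_d(u,v)/\kappa(u,v).\qquad∎$$

**Lemma C.3.** *If a tour of length $T$ visits $U$, then there is a sequence $s_0=v_0,v_1,\dots,v_j=s_0$ containing $U$ with*
$$\sum_iR_{d_{\rm tree}}(v_{i-1},v_i)\le2(S-1)T.$$

*Proof.* Write $d=d_{\rm tree}$. The expected sum of $R_d$ over the transitions of the tour is
$$\sum_{s,a,s'}\theta(s,a)\,\mathbb P(s'|s,a)\,R_d(s,s')=2\operatorname{tr}\big(L(d)^{-1}L(\theta)\big).$$
By (1) and Lemma C.1, this is at most $2(S-1)T$. Some realization of the tour has a sum no larger than the mean. ∎

*Proof of Theorem 4.1.* Take the sequence from Lemma C.3. The policy has completed the task once it has hit these states in order, and also once it has hit them in reverse order. The two expected times add up to $\sum_i\kappa(v_{i-1},v_i)$. By Lemma C.2, this is at most $2(S-1)T$, so one of them is at most $(S-1)T$. Now take the infimum over tours.

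The path in Appendix A, with $U$ the far end, shows that the constant is exact. ∎

## D Proof of Theorem 4.2

Let $x=(d+d_{\rm tree})/2$, and let $U$ consist of $s_0$ and the states that carry a positive quota. Fix a tour of length $T$ that meets the quotas. Since $L(x)\succeq\frac12L(d_{\rm tree})$, Lemmas C.2 and C.3 give a closed sequence through $U$ whose length in the commute metric of $\pi$ is at most
$$\Lambda=4(S-1)T.$$
We show that after $O(\Lambda)$ steps all states of $U$ are likely to have received their share of visits. The concentration step follows Kahn et al. (2000), and the chaining follows Barlow et al. (2011). We prove both without reversibility.

Run $\pi$ in continuous time as follows. The *local time* $\ell_s$ is the time spent at $s$ divided by $x(s)$. Each pair $e=(s,a)$ has an independent Poisson clock of rate $x(e)$, indexed by $\ell_s$. The pair is executed whenever its clock rings. The sequence of executed pairs is a trajectory of $\pi$.

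**Lemma D.1.** *Let $u\ne v$ and $t,\Delta>0$. The probability that $\ell_v<t-\Delta$ when $\ell_u$ reaches $t$ is at most $\exp\big(-\Delta^2/(4t\kappa(u,v))\big)$.*

*Proof.* Write $\kappa=\kappa(u,v)$. By the escape identity, excursions from $u$ that hit $v$ occur at rate $1/\kappa$ in $\ell_u$. By the same identity at $v$, each adds to $\ell_v$ an independent exponential variable of mean $\kappa$. Their total $Y\le\ell_v$ satisfies, for $\lambda>0$,
$$\mathbb Ee^{-\lambda Y}=\exp\Big(-\frac{t\lambda}{1+\lambda\kappa}\Big)\le\exp(-t\lambda+t\lambda^2\kappa).$$
Apply Markov's inequality with $\lambda=\Delta/(2t\kappa)$. ∎

**Lemma D.2.** *There is an absolute constant $c_0$ with the following property. If $t\ge c_0\Lambda$, then with probability at least $\frac34$, every $s\in U$ has $\ell_s\ge t/2$ when $\ell_{s_0}$ reaches $t$.*

*Proof.* Place each state of $U$ at the commute length of the sequence up to its first appearance. These positions are distinct points of $[0,\Lambda)$. By the triangle inequality, the distance between two positions is at least the commute time between the states.

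At level $k$, split $[0,\Lambda)$ into $2^k$ equal intervals. Represent each occupied interval by its leftmost state. The level-zero representative is $s_0$, and every state of $U$ is a representative at some level. A level-$k$ representative is within commute time $2^{1-k}\Lambda$ of its parent at level $k-1$.

Set $t_0=t$ and $t_k=t_{k-1}-t/(2k(k+1))$, so that $t_k\ge t/2$ for all $k$. Say that a level-$k$ representative *fails* if its local time is below $t_k$ when its parent's reaches $t_{k-1}$. A representative equal to its parent cannot fail. By Lemma D.1, the probability of any failure is at most
$$\sum_{k\ge1}2^k\exp\Big(-\frac t\Lambda\cdot\frac{2^k}{32k^2(k+1)^2}\Big).$$
For large enough $c_0$, each exponential is at most $10^{-k}$, so the sum is at most $\frac14$. If nothing fails, induction on $k$ shows that every level-$k$ representative has local time at least $t_k$ when $\ell_{s_0}$ reaches $t$. ∎

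*Proof of Theorem 4.2.* Let $Z$ be the least value of local time by which the clock of every pair $e$ has rung $b(e)$ times. By (2), $\mathbb EZ=G_b(x)\le2G_b(d)$.

Put $t=16G_b(d)+c_0\Lambda$, and run until $\ell_{s_0}=t$. By Markov's inequality, $Z\le t/2$ with probability at least $\frac34$. By Lemma D.2 and a union bound, the quotas are met with probability at least $\frac12$.

This run consists of a Poisson number of excursions from $s_0$, with mean $x(s_0)t$. By Kac's formula it takes $t$ steps in expectation, and it ends at $s_0$. Successive runs are independent. Wald's identity gives $C^\pi(b)\le2t$, which proves the first claim. If $d_{\rm tree}$ is replaced by the output of lines 1–4 with $\epsilon=1$, the same proof applies with $\Lambda$ doubled.

By (1), the distribution $d'$ in line 5 satisfies $d'(e)\ge b(e)/C^*(b)$. For $b(e)\ge1$,
$$\mathbb E\exp\Big(\frac{\Gamma_e}{2b(e)}\Big)=\Big(1-\frac1{2b(e)}\Big)^{-b(e)}\le2 .$$
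Jensen's inequality then gives $\mathbb E\max_e\Gamma_e/b(e)\le2\ln(2n)$. By (2), $G_b(d')\le2\ln(2n)\,C^*(b)$, so the ratio is $O(S+\log A)$. The running time follows from Lemma C.1.

Finally, the path forces the ratio $S-1$, and Proposition 3.2(b) with $n=A+1$ forces the ratio $\ln A$. ∎

## E Proof of Theorem 5.1

We first show that a corridor of gadgets is slow whenever each gadget partly forgets the direction of entry. We then give gadgets that forget exactly when an NP-hard instance has no solution. Björklund, Husfeldt, and Khanna (2004) chain disjoint-path instances in a similar way for longest paths.

A *gadget* is a fragment of a CMP with a left and a right entrance state, and a left and a right exit. Consider a stationary policy that leaves the gadget almost surely from every state. Let $p$ and $q$ be its probabilities of using the right exit, starting from the left and the right entrance respectively. The gadget is *$\eta$-forgetful* if $p-q\le1-\eta$ for every such policy.

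The *corridor* consists of $K$ copies of the gadget and single-action states $f_0,\dots,f_K$ and $g_0,\dots,g_K$, connected as follows.

- State $f_{i-1}$ leads to the left entrance of copy $i$, and the right exit of that copy is $f_i$.
- State $g_i$ leads to the right entrance of copy $i$, and the left exit of that copy is $g_{i-1}$.
- State $g_0$ leads to $f_0$, and $f_K$ leads to $g_K$.

We take $s_0=g_0$. A stationary policy with finite $C^\pi$ or $C^\pi(\mathcal S)$ is irreducible, and both costs are at least $\kappa(g_0,f_K)$.

**Lemma E.1.** *If the gadget is $\eta$-forgetful, then every irreducible stationary policy has $\kappa(g_0,f_K)\ge\eta K^2$.*

*Proof.* Write $\kappa=\kappa(g_0,f_K)$ and $h(s)=\Pr_s(\text{hit }f_K\text{ before }g_0)$. Visits to $f_i$ and $g_i$ alternate, so these two states have a common frequency $\Phi_i$, and $\sum_i\Phi_i\le\frac12$.

Mark a time step if the first visit to $\{g_0,f_K\}$ at or after that step is a visit to $f_K$. Marked visits to $s$ have long-run frequency $d(s)h(s)$. Maximal runs of marked steps start at $f_0$ and end at $f_K$. There is one run per commute, so runs occur at rate $1/\kappa$. Each run contains one more visit to $f_i$ than to $g_i$. Hence
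$$\Phi_i\big(h(f_i)-h(g_i)\big)=1/\kappa.\tag{5}$$

Let $p_i,q_i$ be the exit probabilities in copy $i$, and put $\Delta_i=h(f_i)-h(g_{i-1})$. Then
$$h(f_{i-1})=h(g_{i-1})+p_i\Delta_i,\qquad h(g_i)=h(g_{i-1})+q_i\Delta_i .$$
By (5), $(1-q_i)\Delta_i=1/(\kappa\Phi_i)$, so $\Delta_i\ge1/(\kappa\Phi_i)$. The quantity $h(f_i)+h(g_i)$ lies in $[0,2]$. Its increment from $i-1$ to $i$ is $(1-p_i+q_i)\Delta_i\ge\eta\Delta_i$. Summing and applying Cauchy–Schwarz,
$$2\ge\frac\eta\kappa\sum_{i=1}^K\frac1{\Phi_i}\ge\frac{2\eta K^2}\kappa.\qquad∎$$

**Proof of (a).** Take a 3SAT formula on $v$ variables and add the clause $X\vee\neg X$ for each variable $X$. Let $m\ge v$ be the resulting number of clauses. Besides the entrances, the gadget has a state for each variable, each literal and each clause.

- The left entrance leads to a uniformly random variable. There the agent chooses one of its two literals.
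- The right entrance leads to a uniformly random clause. There the agent chooses one of its literals.
- At a literal, the agent chooses the left or the right exit.

The corridor is communicating, has at most three actions per state, and has $S=\Theta(mK)$.

Now make the corridor lazy. Put $W=16K+4$ and $\xi=1/(2W)$. Each step independently takes effect with probability $\xi$, and we then call it a *move*. Otherwise the step is *idle* and the state is unchanged. For every stationary policy, this multiplies all commute times by $1/\xi$. Idle steps let a policy try every action while rarely suffering its effect.

*Suppose the formula is unsatisfiable.* We claim that the gadget is $\frac1{2m}$-forgetful. If not, some policy has $1-p<\frac1{2m}$ and $q<\frac1{2m}$. Then every variable state exits right with probability above $\frac12$, and every clause state exits right with probability below $\frac12$. Declare a literal true if it exits right with probability below $\frac12$. Every variable has at most one true literal, and every clause has at least one. This gives a satisfying assignment, a contradiction. By Lemma E.1, every stationary policy has
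$$C^\pi\ge K^2/(2m\xi).\tag{6}$$

*Suppose the formula is satisfiable.* Fix a satisfying assignment and define the *base action* at each state. Variables choose their false literal, and clauses choose a true literal. False literals exit right, and true literals exit left.

Under base actions, a round from $g_0$ to $f_K$ and back takes exactly $8K+2$ moves. It visits any given state with probability at least $1/m$; for true literals this uses the added clauses. From any state, $W$ base moves include a complete round.

Let $\pi$ play a uniformly random action with probability $\xi$, and the base action otherwise. Divide time into windows of $W$ moves. From any start, all moves in a window use the base branch with probability at least $1-W\xi=\frac12$.

Given the moves, the actions of the idle steps are independent draws from $\pi$. During one stay at a state, a given action is therefore executed with probability at least
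$$\frac{(1-\xi)\xi/3}{\xi+(1-\xi)\xi/3}\ge\frac17 .$$
So each window executes each given pair with probability at least $1/(14m)$, whatever the past. Covering all pairs and returning takes $O(m\log S)$ windows in expectation. Each window has mean duration $W/\xi$, so
$$C^\pi=O(mK\log S)/\xi.\tag{7}$$

The ratio of (6) to (7) is $\Omega\big(S/(m^3\log S)\big)$. With $K=m^{\lceil5/\epsilon\rceil}$, the reduction is polynomial and the ratio exceeds $S^{1-\epsilon}$ for large $m$.

For the second claim, remove repeated clauses, so that $m=O(v^3)$, and take $K=2^{\lceil m^{1/4}\rceil}$. The instance has size $2^{o(v)}$, and the ratio is $\Omega(S/\log^{13}S)$. ∎

**Proof of (b).** We use the following strengthening of the theorem of Fortune, Hopcroft, and Wyllie (1980).

**Lemma E.2** (Björklund, Husfeldt, and Khanna 2004). *Given a digraph with distinct vertices $a_1,z_1,a_2,z_2$, it is NP-hard to distinguish the following cases.*

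- *Yes: there are vertex-disjoint paths $a_1\to z_1$ and $a_2\to z_2$ that together contain every vertex.*
- *No: there are no vertex-disjoint paths $a_1\to z_1$ and $a_2\to z_2$.*

Use such a digraph, on $m$ vertices, as the gadget, with its arcs as actions. The left entrance is $a_1$ and the right entrance is $a_2$. Add arcs from $z_1$ and $a_2$ to the right exit, and from $z_2$ and $a_1$ to the left exit. Then $S=(m+2)K+2$.

In the yes case the corridor has a Hamiltonian cycle, and following it gives $C^\pi(\mathcal S)=S$. In particular, an instance whose corridor is not communicating can be rejected at once.

In the no case we claim that the gadget is $1$-forgetful. Let $\varphi(s)$ be the probability of exiting right from $s$, and suppose that $\varphi(a_1)>\varphi(a_2)$. Start at $a_1$, and stop on exiting the gadget or leaving the set $\{\varphi\ge\varphi(a_1)\}$. The stopped value of $\varphi$ has mean $\varphi(a_1)$, and it is smaller than this unless the walk exits right. So some path inside that set leads from $a_1$ to the right exit. It avoids $a_2$, so it leaves through $z_1$.

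Symmetrically, some path from $a_2$ to $z_2$ lies inside $\{\varphi\le\varphi(a_2)\}$. The two paths are disjoint, a contradiction. Lemma E.1 now gives $C^\pi(\mathcal S)\ge K^2$. With $K=m^{\lceil5/\epsilon\rceil}$, this is at least $S^{2-\epsilon}$ for large $m$. ∎

**Proof of (c).** Use the same corridor. In the no case, $C^\pi\ge K^2=\Omega(S^2/m^2)$. It remains to cover all arcs quickly in the yes case.

The two paths of copy $i$ can be closed into one cycle, using the added arcs of the neighboring copies or the ends of the corridor. This cycle contains all of copy $i$ and the states $f_{i-1},f_i,g_{i-1},g_i$. So every arc lies on a simple cycle that meets at most three consecutive copies. Adding one such cycle for each arc gives a circulation $y$ with $y(e)\ge1$ on every arc and $y(s)\le M=O(m^2)$ at every state.

Let $r=\lceil\sqrt S\rceil$. Add $2Mr$ copies of the Hamiltonian cycle to $y$, and normalize to obtain $d\in\mathcal K$. Then
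$$d(s)\ge\frac1{2S},\qquad d(e)\ge\frac1{4MrS}.$$
At each step, the policy of $d$ follows the Hamiltonian cycle with probability at least $1-\frac1{2r}$. It therefore follows the cycle for $r$ steps with probability at least $\frac12$.

By the escape identity, states at most $r$ apart on the cycle have commute time at most $4S$. By the triangle inequality, all commute times are $O(S^{3/2})$. Once at a state, the policy executes a given action within $1/d(e)=O(MS^{3/2})$ expected steps, as in Lemma B.1. Matthews' bound gives
$$C^\pi=O(m^2S^{3/2}\log S).$$
The ratio between the two cases is $\Omega\big(\sqrt S/(m^4\log S)\big)$, which exceeds $S^{1/2-\epsilon}$ for large $m$. ∎

In all three parts, the lower bound for no instances is a bound on $\kappa(g_0,f_K)$. For a given policy, this commute time can be computed by solving linear equations, and it is at most the policy's cost. An algorithm that outputs a policy with the stated ratio would therefore also decide the instance. This completes the proof of Theorem 5.1.
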